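\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\Es}{{\rm E}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The limits of rank-only inference on the precision parameter in gamma regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bartlett and Bartlett-type corrected tests for the precision parameter of a gamma regression use the data only through the residuals, and the model matrix only through its rank $p$. We determine the best local power that any test of this kind can guarantee. We assume a log link and $p=n^{\gamma+o(1)}$ with $\gamma<1$, and we require validity for all model matrices whose hat matrix has diagonal entries $O(p/n)$ and bounded absolute row sums. Nothing is lost when $\gamma<3/4$. The available information then drops at each of the exponents $3/4,5/6,7/8,\ldots$, and strictly between two of them it equals an explicit tail of the Laguerre series of the Fisher information. For exponential responses the successive efficiencies are $100\%$, $34\%$, $24\%$, $18\%$, and so on. The bound covers every measurable function of the residuals and is attained by a closed-form statistic. A test that is allowed to use the model matrix remains fully efficient throughout.
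\end{abstract}

\section{Introduction}

Likelihood-based test statistics are usually referred to a $\chi^2$ distribution, and a large literature seeks to make that approximation more accurate. The correction of Bartlett (1937) and Lawley (1956) does so for the likelihood ratio statistic. Cordeiro and Ferrari (1991) found its counterpart for the score statistic, and Vargas et al.\ (2013) treated the gradient statistic of Terrell (2002).

For generalized linear models (GLMs) these corrections were worked out by Cordeiro (1987), Cordeiro et al.\ (1993) and Vargas et al.\ (2014). In tests on the regression coefficients they are complicated functions of the model matrix $\bm X$. In tests on the precision parameter $\phi$, as Vargas et al.\ (2014, Section 4) stress, all three involve $\bm X$ only through its rank $p$. One can therefore run the tests knowing only the residuals and $p$. We call such tests \emph{rank-only}. In the normal linear model there is an exact rank-only test for every $p<n$. One may hope that in other GLMs a more refined rank-only correction would likewise cope with many regressors.

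Earlier work on many nuisance parameters mainly gives sufficient conditions for particular procedures. In stratified models, Sartori (2003) justified the modified profile likelihood under a condition that amounts to $p=o(n^{3/4})$, and higher-order bias corrections extend the range (Dhaene and Jochmans, 2015). Small and McLeish (1989) and Waterman and Lindsay (1996) reduced the effect of nuisance parameters by projecting the score off a Bhattacharyya basis. Mackey et al.\ (2018) and Bonhomme et al.\ (2026) showed that such higher-order orthogonality, combined with sample splitting, tolerates slowly converging nuisance estimates. Mammen (1996) studied the bias that a high-dimensional fit induces in the empirical distribution of the residuals. These results do not say how much information about $\phi$ the residuals and the rank contain.

This paper answers that question for the gamma model with log link, one of the two models simulated by Vargas et al.\ (2014). Let $p=n^{\gamma+o(1)}$, and require a test to be valid for all model matrices with leverages $O(p/n)$ and bounded absolute row sums of the hat matrix. The Fisher information for $\phi$ in one observation is
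\[
\psi'(\phi)-\frac1\phi=\sum_{j\ge2}\frac{(j-1)!}{j\,\phi(\phi+1)\cdots(\phi+j-1)},
\]
where $\psi$ is the digamma function. We show that the best rank-only test retains the whole series if $\gamma<3/4$. If $1-1/(2K)<\gamma<1-1/(2K+2)$ for an integer $K\ge2$, it retains exactly the terms with $j>2K$.

The optimal statistic is a projected score in the sense of the authors above, although no sample splitting is needed here. Our main contribution is the converse: no function of the residuals can recover the information that the projection discards. To prove it we construct random model matrices whose residuals are close in total variation to an independent sample, with a density that we can steer in any polynomial direction of degree at most $2K$. One step is a bound for shuffled blocks of dependent variables. It is inspired by Han and Niles-Weed (2024), who treat shuffled independent variables.

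Section \ref{s:model} introduces the model and the class of tests, and Section \ref{s:main} states the results. Section \ref{s:lf} describes the least favourable model matrices. Section \ref{s:num} evaluates the loss of efficiency, and Section \ref{s:disc} concludes. The detailed derivations are in the appendices.

\section{The model, residuals and tests}\label{s:model}

Let $Y_1,\ldots,Y_n$ be independent gamma variables with means $\mu_l$ and precision $\phi$, where $\log\mu_l=\bm x_l^\top\bm\beta$ and $\bm X=(\bm x_1,\ldots,\bm x_n)^\top$ is $n\times p$ of rank $p$. The errors $\epsilon_l=Y_l/\mu_l$ have density
\[
f_\phi(w)=\phi^\phi w^{\phi-1}\e^{-\phi w}/\Gamma(\phi),\qquad w>0,
\]
so $v_l=\epsilon_l-1$ has mean $0$, variance $1/\phi$ and third moment $2/\phi^2$.

Let $\widehat{\bm\beta}$ be the maximum likelihood estimate. The vector $\bm u=\bm X(\widehat{\bm\beta}-\bm\beta)$ is the unique maximizer of
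\[
\ell(\bm u)=\sum_l(\epsilon_l-\epsilon_l\e^{-u_l}-u_l)
\]
over the column space of $\bm X$. We call $w_l=Y_l/\widehat\mu_l=\epsilon_l\e^{-u_l}$ the residuals; the Pearson and deviance residuals are one-to-one functions of them. The likelihood equation is $\sum_l\bm x_l(w_l-1)=\bm0$. The law of $\bm w=(w_1,\ldots,w_n)^\top$ does not depend on $\bm\beta$, so we take $\bm\beta=\bm0$.

Throughout, $\log p/\log n\to\gamma\in[0,1)$. Write $\bm H=\bm X(\bm X^\top\bm X)^{-1}\bm X^\top=((h_{lj}))$. Fix $M\ge4$ and let $\XX_n$ be the set of $n\times p$ matrices of rank $p$ with
\begin{equation}\label{class}
\max_l h_{ll}\le Mp/n,\qquad \max_l\sum_j|h_{lj}|\le M.
\end{equation}
This class contains the one-way layouts with nearly equal groups. For $M$ large enough it also contains the balanced complete factorial layouts with a given number of factors.

We test $\mathcal H_0:\phi=\phi_0$ against $\phi\ne\phi_0$. A \emph{rank-only test} is a measurable function $\TT_n(\bm w)\in[0,1]$, the probability of rejection. It may depend on $n$, $p$ and the fixed constants of the problem, but not otherwise on $\bm X$. The seven statistics in Section 4 of Vargas et al.\ (2014) are functions of $n$, $p$ and the deviance $D_p=2\sum_l(w_l-1-\log w_l)$, so they give rank-only tests. The same is true of the Pearson statistic, and of any further correction with coefficients depending on $n$, $p$ and $\phi_0$.

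A sequence of tests has \emph{level} $\alpha\in(0,1)$ if $\limsup_n\sup_{\bm X\in\XX_n}\Es_{\bm X,\phi_0}\TT_n\le\alpha$. Its \emph{guaranteed power} at $\delta>0$ is
\[
\Pi_n(\delta)=\inf_{\bm X\in\XX_n}\ \min_{\phi=\phi_0\pm\delta/\sqrt n}\Es_{\bm X,\phi}\TT_n .
\]
Let $\chi^2_1(\lambda)$ be the noncentral $\chi_1^2$ distribution with noncentrality $\lambda$, and let $\Pi(\lambda)$ be its mass above the upper $\alpha$ point of $\chi_1^2$.

\section{Optimal rank-only inference on $\phi$}\label{s:main}

Write $f=f_{\phi_0}$. The score for $\phi$ at $\phi_0$ is $s(w)=\log w-w+1+\log\phi_0-\psi(\phi_0)$. The Laguerre polynomials $L_j$, defined by $j!\,fL_j=(\dd/\dd w)^j(w^jf)$, form a complete orthogonal system in $L^2(f)$. Their squared norms are $(\phi_0)_j/j!$, where $(\phi)_j=\phi(\phi+1)\cdots(\phi+j-1)$.

Integrating by parts $j$ times gives $\int L_jf\log w\,\dd w=-1/j$ for $j\ge1$. Since $L_1=\phi_0(1-w)$, it follows that $s=-\sum_{j\ge2}(j-1)!\,L_j/(\phi_0)_j$. Put $\II=\int s^2f=\psi'(\phi_0)-1/\phi_0$ and, for $K\ge2$,
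\begin{equation}\label{gK}
g_K=s+\sum_{j=2}^{2K}\frac{(j-1)!}{(\phi_0)_j}L_j,\qquad
\II_K=\int g_K^2f=\sum_{j>2K}\frac{(j-1)!}{j\,(\phi_0)_j}.
\end{equation}
Thus $g_K$ is the part of the score orthogonal to all polynomials of degree at most $2K$.

\begin{theorem}\label{t:lower}
Let $K\ge2$ be an integer and $1-1/(2K)<\gamma<1$. Every sequence of rank-only tests of level $\alpha$ over $\XX_n$ satisfies
\[
\limsup_{n\to\infty}\Pi_n(\delta)\le\Pi(\delta^2\II_K)\qquad\text{for all }\delta>0.
\]
\end{theorem}

To attain the bound, define
\[
S_1=\frac{\{\sum_l s(w_l)-p/(2\phi_0)\}^2}{n\II},\qquad
S_K=\frac{\{\sum_l g_K(w_l)\}^2}{n\II_K}\quad(K\ge2).
\]
For comparison, let $S_{\bm X}$ be $S_1$ with $p/(2\phi_0)$ replaced by a null median of $\sum_ls(w_l)$ for the actual model matrix. This statistic is not rank-only.

\begin{theorem}\label{t:upper}
Let $\phi=\phi_0+\delta/\sqrt n$ with $\delta\in\mathbb R$. The following limits in distribution hold along every sequence $\bm X\in\XX_n$.
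\begin{enumerate}
\item[(a)] If $\gamma<3/4$, then $S_1\to\chi^2_1(\delta^2\II)$.
\item[(b)] If $K\ge2$ and $\gamma<1-1/(2K+2)$, then $S_K\to\chi^2_1(\delta^2\II_K)$.
\item[(c)] For every $\gamma<1$, $S_{\bm X}\to\chi^2_1(\delta^2\II)$.
\end{enumerate}
\end{theorem}

Even a test based on the errors themselves cannot guarantee more than the classical bound $\Pi(\delta^2\II)$. The two theorems therefore give the power envelope.

\begin{corollary}
The largest limiting guaranteed power of rank-only tests of level $\alpha$ over $\XX_n$ is
\[
\begin{cases}
\Pi(\delta^2\II), & 0\le\gamma<3/4,\\[2pt]
\Pi(\delta^2\II_K), & 1-\frac1{2K}<\gamma<1-\frac1{2K+2},\quad K=2,3,\ldots.
\end{cases}
\]
It is attained for all $\delta$ at once by referring $S_1$ or $S_K$, respectively, to $\chi_1^2$.
\end{corollary}

The envelope does not depend on $M$. Its shape has the following explanation. Fitting the model multiplies the density of a residual by a series in $p/n$ whose $j$th term is a polynomial of degree at most $2j$. A sample of size $n$ can detect that term when $(p/n)^j\gg n^{-1/2}$. The rank determines the effect of the first term on the score. From the second term on, the model matrix has enough freedom to move every nonconstant Laguerre coefficient present.

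\section{Least favourable model matrices}\label{s:lf}

Assume the conditions of Theorem \ref{t:lower}. Let $\rho_0$ be the density on $[-\sqrt3,\sqrt3]^2$ whose coordinates are independent, each with density proportional to $1+(5y^3-3y)/4$, where $y=x/\sqrt3$. Each coordinate has mean $0$, variance $1$ and third moment $\kappa>0$.

Let $\bm a=(a_\iota)$ be indexed by the pairs $\iota=(i_1,i_2)$ of nonnegative integers with $1\le|\iota|=i_1+i_2\le2K$, and let $a_\iota=0$ when $|\iota|=2$. On the square there is a unique polynomial of degree at most $2K$ with integral zero and moments $a_\iota$. Adding it to $\rho_0$ gives a function $\rho_{\bm a}$. For small $\bm a$ this is a density with $\Es\bm x\bm x^\top=\bm I$.

Put $m=\lfloor2n/p\rfloor$, $k=\lfloor(1-m^{-1/2})p/2\rfloor$ and $n_1=km$. The random matrix $\bm X(\bm a)$ is built in three steps.
\begin{enumerate}
\item Form a block diagonal matrix with $k$ blocks of size $m\times2$, drawing all rows of the blocks independently from $\rho_{\bm a}$.
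\item Permute its $n_1$ rows uniformly at random.
\item Append a last diagonal block, a one-way layout with $n-n_1$ observations in $p-2k$ groups whose sizes differ by at most one.
\end{enumerate}
The third step only makes the dimensions exact. We have $n-n_1\sim nm^{-1/2}$ and $p-2k\sim pm^{-1/2}$.

\begin{proposition}\label{p:main}
Let $\phi_n=\phi_0+d/\sqrt n$ with $d\in\mathbb R$, and let $Q$ be a polynomial of degree at most $2K$ with $\int Qf=0$. There are $\bm a_n\to\bm0$ and positive densities $q_n$ on $(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $\Pr\{\bm X(\bm a_n)\in\XX_n\}\to1$.
\item[(ii)] Under $\phi_n$, the law of $(w_1,\ldots,w_{n_1})$, averaged over $\bm X(\bm a_n)$, is within $o(1)$ in total variation of that of an independent sample from $q_n$.
\item[(iii)] Let $q_n^0$ be the density for $d=0$ and $Q=0$. Then $q_n^0/f\to1$ uniformly, and $\sqrt n\,(q_n/q_n^0-1)\to ds+Q$ in $L^4(f)$.
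\end{enumerate}
\end{proposition}

The proposition is proved in Appendix \ref{a:lower}.

\begin{proof}[Proof of Theorem \ref{t:lower}]
Apply the proposition with $(d,Q)=(0,0)$ and with $(d,Q)=\pm(\delta,\delta(g_K-s))$. This gives densities $q_n^0$ and $q_n^\pm$. The last $n-n_1$ residuals are independent of the others. Their laws in the three cases differ by $o(1)$ in total variation, because $(n-n_1)(\phi_n-\phi_0)^2\to0$. Integrate them out of $\TT_n$ under their null law. By (i) and (ii), we obtain a test for an independent sample of size $n_1$ with size at most $\alpha+o(1)$ under $q_n^0$, and power at least $\Pi_n(\delta)-o(1)$ under both $q_n^+$ and $q_n^-$.

Let $\mathcal L_\pm$ be the likelihood ratios of the sample. The functions $\sqrt n(q_n^\pm/q_n^0-1)$ have mean zero under $q_n^0$ and converge to $\pm\delta g_K$ in $L^4(f)$. Expanding the logarithm and applying Lyapunov's theorem gives, under $q_n^0$,
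\[
(\log\mathcal L_+,\log\mathcal L_-)\to(\sigma Z-\sigma^2/2,\,-\sigma Z-\sigma^2/2),
\]
where $Z$ is standard normal and $\sigma^2=\delta^2\II_K$. Hence $\mathcal L=(\mathcal L_++\mathcal L_-)/2$ converges in law to $\e^{-\sigma^2/2}\cosh(\sigma Z)$.

For any $c>0$, the average of the two powers is at most
\[
c\alpha+\Es(\mathcal L-c)_++o(1)=c\alpha+1-\Es\min(\mathcal L,c)+o(1).
\]
Take $c=\e^{-\sigma^2/2}\cosh(\sigma z)$, where $\Pr(|Z|>z)=\alpha$. The right side then tends to $\Pr(|Z+\sigma|>z)=\Pi(\sigma^2)$.
\end{proof}

\section{Efficiency comparisons}\label{s:num}

Table \ref{tab} gives the efficiency of the best rank-only test relative to the test based on $S_{\bm X}$, computed from \eqref{gK}. The value $\phi_0=1$ is the one used in the gamma simulations of Vargas et al.\ (2014). In that case $\II_K=\sum_{j>2K}j^{-2}$, and about two thirds of the information disappears at $\gamma=3/4$.

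\begin{table}[!htp]
\centering
\caption{Asymptotic efficiency (\%) of the best rank-only test.}\label{tab}
\begin{tabular}{lcccc}\hline
$\phi_0$ & $\gamma<3/4$ & $3/4<\gamma<5/6$ & $5/6<\gamma<7/8$ & $7/8<\gamma<9/10$\\\hline
$0.5$ & 100 & 57.4 & 47.6 & 41.6\\
$1$ & 100 & 34.3 & 23.8 & 18.2\\
$3$ & 100 & 7.6 & 2.9 & 1.4\\\hline
\end{tabular}
\end{table}

The $j$th term of the series in \eqref{gK} is asymptotic to $\Gamma(\phi_0)j^{-1-\phi_0}$. The retained information is therefore positive on every step, and it decays like $\Gamma(\phi_0)(1-\gamma)^{\phi_0}/\phi_0$ as $\gamma\uparrow1$.

\section{Discussion}\label{s:disc}

In gamma regression with log link, over the class \eqref{class}, rank-only inference on $\phi$ costs nothing when $\gamma<3/4$. For larger exponents no rank-only correction, of any order and of any residual statistic, is both valid and efficient. One must either use more of the model matrix or accept the loss shown in Table \ref{tab}.

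Theorem \ref{t:lower} automatically holds for any larger class of model matrices, whereas our proof of Theorem \ref{t:upper} uses both conditions in \eqref{class}. The least favourable matrices have no intercept, and we have not proved the bound for the subclass of models with one. We have also not determined the envelope at the exponents $3/4,5/6,\ldots$ themselves, or for other response distributions and links. All the results are asymptotic.

\appendix

\section{The density of one residual}\label{a:loo}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if for every $\eta>0$ we have $|\xi|\le n^\eta b$ w.o.p. These bounds are uniform in the indices involved, so they hold for all observations simultaneously.

If a variable has second moment bounded by a power of $n$, restricting it to an event that holds w.o.p.\ changes its mean by $O(n^{-A})$ for every $A$. We call such errors negligible. Put $\Lambda=\log^2n$ and $r(u)=\e^{-u}-1+u$, and write $t=w-1$ throughout.

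We use a leave-one-out representation, a familiar device in high-dimensional regression (El Karoui et al., 2013). Fix $l$ and suppose that the other rows of $\bm X$ have full rank. The equation
\begin{equation}\label{loo}
\sum_{j\ne l}\bm x_j(\epsilon_j\e^{-u_j}-1)+t\bm x_l=\bm0
\end{equation}
has at most one real solution $\bm u(t)$ in the column space of $\bm X$. Let $U(t)=u_l(t)$, with Taylor series $\sum_{j\ge0}U_jt^j$. This function does not involve $\epsilon_l$, and
\begin{equation}\label{Uprime}
U'(t)=\bm x_l^\top\Bigl(\sum_{j\ne l}\epsilon_j\e^{-u_j(t)}\bm x_j\bm x_j^\top\Bigr)^{-1}\bm x_l\ge0.
\end{equation}
Give $U_j$ the \emph{weight} $j+1$, and let weights add under multiplication.

\begin{lemma}\label{l:loo}
If $U$ is defined on $[-1,\Lambda]$, the conditional density of $w_l$ on $(0,\Lambda]$, given $\bm X$ and the other errors, is $f_\phi R$, where
\[
R=\{1+wU'(t)\}\exp[-\phi tU(t)-\phi w\{\e^{U(t)}-1-U(t)\}].
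\]
In the formal expansion of $R$ in the $U_j$, the coefficient of a monomial of weight $d\ge1$ is a polynomial in $t$ of degree at most $d$, with mean zero under $f_\phi$. Its term in $t^d$ is the same as in the expansion of $\e^{-\phi tU(t)}$.
\end{lemma}

\begin{proof}
By uniqueness in \eqref{loo} and in the likelihood equation, $w_l=w$ if and only if $\epsilon_l=w\e^{U(w-1)}$. This map is strictly increasing, and a change of variables gives the density.

In $tU$, each monomial has degree in $t$ equal to its weight. In $wU'$, and in $wU^i$ for $i\ge2$, the degree is smaller than the weight. This proves the claims about degrees.

Finally, $f_\phi(R-1)$ is the derivative of $F(w\e^U)-F(w)$, where $F'=f_\phi$. Each coefficient of that difference is $wf_\phi(w)$ times a polynomial, so it vanishes at $0$ and $\infty$.
\end{proof}

The terms of $R$ of weight at most three are
\begin{align}\label{R3}
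1&-\phi tU_0+(w-\phi t^2)(U_1-\phi U_0^2/2)+(2wt-\phi t^3)(U_2-\phi U_0U_1)\notag\\
&-\frac{\phi}{6}(\phi^2t^3-3\phi wt+w)U_0^3 .
\end{align}

\section{Proof of Proposition \ref{p:main}}\label{a:lower}

Lemmas \ref{l:exp}--\ref{l:block} concern a single block: $m$ observations with independent covariates from $\rho_{\bm a}$. Put $N=m-1$ and $\theta=N^{-1/2}$. Then $N=n^{1-\gamma+o(1)}$ and $N^K=o(\sqrt n)$. All bounds are uniform for $(\phi,\bm a)$ near $(\phi_0,\bm0)$.

\subsection{Expansion of the marginal distribution}

\begin{lemma}\label{l:exp}
There are polynomials $P_j(t;\phi,\bm a)$, $j\ge1$, with mean zero under $f_\phi$ and coefficients polynomial in $\phi$, $1/\phi$ and $\bm a$, such that for every $J$ the law of $w_1$ is within $O(N^{-J})$ in total variation of the signed density $(1+\sum_{j\le J}N^{-j}P_j)f_\phi$.
\end{lemma}

\begin{proof}
Take $l=1$ and $\bm\xi=\theta\bm x_1$. With sums over $j=2,\ldots,m$, define
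\[
A_1=\theta\sum v_j\bm x_j,\qquad A_2=\theta^2\sum\epsilon_j\bm x_j\bm x_j^\top-\bm I,\qquad
A_i=\theta^i\sum\epsilon_j\bm x_j^{\otimes i}\quad(i\ge3),
\]
where $\bm x^{\otimes i}$ is a tensor power. Then $A_1\prec1$, $A_2\prec\theta$ and $A_i\prec\theta^{i-2}$ for $i\ge3$. Write $u_j(t)=\theta\bm x_j^\top\bm b$, so that $U=\bm\xi^\top\bm b$. Equation \eqref{loo} becomes
\begin{equation}\label{fix}
\bm b=A_1+t\bm\xi-A_2\bm b+\theta\sum\epsilon_j\bm x_j\,r(\theta\bm x_j^\top\bm b).
\end{equation}
The last term has the expansion $\frac12A_3[\bm b,\bm b]-\frac16A_4[\bm b,\bm b,\bm b]+\cdots$, where square brackets denote contraction with the listed vectors.

For small $\eta>0$, the right side of \eqref{fix} is w.o.p.\ a contraction of the complex ball $|\bm b|\le n^\eta$, with ratio $O_\prec(\theta n^\eta)$, for all complex $|t|\le2\Lambda$. Iterate it finitely often and truncate the Taylor series. This approximates $U$, and hence $U'$ and $R$ on $[-1,\Lambda]$, to any prescribed power of $\theta$ by polynomials in $t$, $\bm\xi$ and the $A_i$. In these polynomials all tensor indices are contracted in pairs, and each term of $U_j$ has exactly $j+1$ factors $\bm\xi$. We may take expectations term by term, since the exceptional event and the range $w>\Lambda$ contribute negligibly.

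A joint cumulant of entries of the $A_i$, with $d$ indices in total, equals $\theta^{d-2}$ times a polynomial in $1/\phi$ and the moments of $\bm x$ of order at most $d$. The only nonzero cumulant with $d\le2$ is ${\rm cov}(A_1)=\bm I/\phi$. Also $\bm\xi$ is independent of the $A_i$. By the moment--cumulant formula and Lemma \ref{l:loo}, a monomial of weight $d_0$ therefore contributes terms of the form
\begin{align}\label{term}
\theta^{\,d_0+\sum_{i\ge1}(d_i-2)}&\times(\text{a moment of order }d_0)\times(\text{a polynomial in $t$ of degree}\le d_0)\notag\\
&\times\prod_{i\ge1}(\text{a polynomial in moments of order}\le d_i),
\end{align}
with $d_i\ge3$ for $i\ge1$. The exponent of $\theta$ is even, because indices are paired. Collecting the finitely many terms with exponent $2j$ defines $N^{-j}P_j$. The moments of $\rho_{\bm a}$ are affine in $\bm a$, which completes the proof.
\end{proof}

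The same contraction shows that $\widehat{\bm\beta}\prec\theta$ in a block.

\subsection{Steering the marginal distribution}

\begin{lemma}\label{l:span}
Let $\phi_n$ and $Q$ be as in Proposition \ref{p:main}, and let $J\ge K$. There is a sequence $\bm a_n\to\bm0$, equal to $\bm0$ if $Q=0$, such that, coefficientwise,
\[
\sqrt n\sum_{j\le J}N^{-j}\{P_j(\cdot\,;\phi_n,\bm a_n)-P_j(\cdot\,;\phi_0,\bm0)\}\to Q .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a spanning property.}
Replacing $\phi_n$ by $\phi_0$ changes the left side by $O(1/N)$, so take $\phi=\phi_0$. For constants $c_\iota$, put
\[
a_\iota=c_\iota n^{-1/2}N^{\lceil|\iota|/2\rceil},
\]
which tends to zero. Let $\bm\nu=\Es\bm x$. In \eqref{term}, the terms with $d_0=1$ contain a factor $\bm\nu=O(Nn^{-1/2})$. The other terms of $P_j$ involve only moments of order at most $2j$. So for $j\le K$, only the changes in the moments of orders $2j-1$ and $2j$ survive in the limit. The terms with $j>K$ contribute $O(N^{K-j})$. The limit is thus $\sum c_\iota Q_\iota$, where
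\[
Q_\iota=\partial P_{\lceil|\iota|/2\rceil}/\partial a_\iota\big|_{\bm a=\bm0},\qquad|\iota|\ne2 .
\]
Each $Q_\iota$ has mean zero. We must show that they span the mean-zero polynomials of degree at most $2K$.

\emph{Step 2: leading coefficients.}
Let $T=\Es\bm x^{\otimes3}$ and $\tau_i=\sum_jT_{ijj}$. The cumulants with three indices are
\[
{\rm cum}(A_1,A_1,A_1)=2\theta T/\phi^2,\qquad{\rm cov}(A_2,A_1)=\theta T/\phi,\qquad\Es A_3=\theta T,
\]
and those with more indices are $O(\theta^2)$. To first order in $\theta$, expectations of polynomials in the $A_i$ are therefore unchanged if we replace $A_2$ by $\theta T[A_1]$, $A_3$ by $\theta T$, and the later $A_i$ by zero. With $\bm z=t\bm\xi$, the solution of \eqref{fix} is then replaced by
\begin{equation}\label{first}
A_1+\bm z+\tfrac12\theta\{T[\bm z,\bm z]-T[A_1,A_1]\}.
\end{equation}
Tilting by $\exp(-\phi\bm z^\top A_1)$ gives $A_1$ mean $-\bm z$ and covariance $\bm I/\phi$, to leading order. Hence, as formal series in $\bm z$ and $\theta$,
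\begin{equation}\label{top}
\Es(\e^{-\phi tU}\mid\bm x_1)=\e^{-\phi|\bm z|^2/2}\Bigl\{1+\theta\Bigl(\frac12\bm\tau^\top\bm z-\frac\phi3T[\bm z,\bm z,\bm z]\Bigr)+O(\theta^2)\Bigr\}.
\end{equation}
By Lemma \ref{l:loo}, this gives the coefficient of $t^{d_0}$ in the terms of $P_j$ with $d_0=2j$ or $d_0=2j-1$. The terms with $d_0=2j$ involve only moments of order $2j$.

At $\bm a=\bm0$ we have $T_{111}=T_{222}=\tau_1=\tau_2=\kappa$, and the other entries of $T$ vanish. From \eqref{top} we obtain three facts.
\begin{itemize}
\item $Q_{(1,0)}=\kappa t/2$.
\item For $2\le j\le K$, $Q_{(2j,0)}$ has degree $2j$ and leading coefficient $(-\phi/2)^j/j!$.
\item For $3\le j\le K$, $Q_{(2j-1,0)}$ has degree $2j-1$ and leading coefficient
\[
\kappa\Bigl(-\frac\phi2\Bigr)^{j-1}\Bigl\{\frac1{2(j-1)!}+\frac2{3(j-2)!}\Bigr\}\ne0.
\]
\end{itemize}
Only the degrees two and three are missing.

\emph{Step 3: degrees two and three.}
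Take $\bm\nu=\bm0$. Let $B$ be the sum of the squared entries of $T$, and let $C=|\bm\tau|^2$. For a monomial in the $U_j$, let $\langle\cdot\rangle$ be the part of the $N^{-2}$ coefficient of its expectation that involves $T$. By \eqref{term}, this vanishes for weight one and for weights four and above. For weight three, \eqref{first} lets us use
\[
U_0=\bm\xi^\top A_1-\tfrac12\theta T[\bm\xi,A_1,A_1],\qquad U_1=|\bm\xi|^2,\qquad U_2=\tfrac12\theta T[\bm\xi,\bm\xi,\bm\xi].
\]
Since $\Es T[\bm x,\bm x,\bm x]=B$ and $\Es|\bm x|^2\bm\tau^\top\bm x=C$, we get
\[
\langle U_2\rangle=\frac B2,\qquad\langle U_0U_1\rangle=-\frac C{2\phi},\qquad
\langle U_0^3\rangle=\frac{2B-\frac32(C+2B)}{\phi^2}=-\frac{2B+3C}{2\phi^2}.
\]

Two exact identities give the values for weight two. First, the weighted leverages $w_l\bm x_l^\top(\sum_jw_j\bm x_j\bm x_j^\top)^{-1}\bm x_l$ sum to $2$, and by \eqref{Uprime} the one with $l=1$ equals $w_1U'/(1+w_1U')$. Second, $\sum_lu_l(w_l-1)=0$. Take expectations on the permutation-invariant event $\{\max|u_l|\le1,\ \max w_l\le\Lambda\}$, which holds w.o.p. By exchangeability and Lemma \ref{l:loo}, the identities
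\[
\Es\int\frac{wU'}{1+wU'}Rf_\phi\,\dd w=\frac2m,\qquad\Es\int tURf_\phi\,\dd w=0
\]
hold to every order in $1/N$. Insert \eqref{R3}, and use $\int t^2f_\phi=\int wtf_\phi=1/\phi$ and $\int t^3f_\phi=2/\phi^2$. This yields
\begin{gather*}
\langle U_1\rangle+\frac2\phi\langle U_2\rangle-\langle U_0U_1\rangle=0,\\
\frac1\phi\langle U_1\rangle-\langle U_0^2\rangle+\frac2{\phi^2}\langle U_2\rangle-\frac3\phi\langle U_0U_1\rangle+\frac12\langle U_0^3\rangle=0 .
\end{gather*}
Thus $\langle U_1\rangle=-(2B+C)/(2\phi)$ and $\langle U_0^2\rangle=(C-2B)/(4\phi^2)$. By \eqref{R3}, the part of $P_2$ that involves $T$ is, modulo linear functions of $t$,
\[
B\Bigl(-\frac\phi3t^3+\frac54t^2\Bigr)+C\Bigl(-\frac\phi4t^3+\frac78t^2\Bigr).
\]
The determinant of these two coefficient vectors is $\phi/48\ne0$. At $\bm a=\bm0$, the derivatives of $(B,C)$ with respect to $a_{(3,0)}$ and $a_{(1,2)}$ are $(2\kappa,2\kappa)$ and $(0,2\kappa)$. Hence $Q_{(3,0)}$ and $Q_{(1,2)}$ supply the two missing degrees.
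\end{proof}

\subsection{The joint distribution in a block}

Fix $J\ge K$ with $N^{-J}=O(n^{-3})$. Let $q$ be the probability density proportional to
\begin{equation}\label{q}
f_\phi(w)\Bigl\{1+1_{\{w\le\Lambda\}}\sum_{j\le J}N^{-j}P_j(w-1;\phi,\bm a)\Bigr\}.
\end{equation}
The normalizing constant differs negligibly from $1$, and $\sup|q/f_\phi-1|\prec1/N$.

For a fixed block matrix, the residuals satisfy two exact linear constraints. The next lemma shows that averaging over the covariates hides them.

\begin{lemma}\label{l:block}
Let $(\phi,\bm a)\to(\phi_0,\bm0)$. There is a permutation-invariant event $\mathcal G$, holding w.o.p., given which $(w_1,\ldots,w_m)$ has a density at most $\{1+o(1)\}\prod_lq(w_l)$.
\end{lemma}

\begin{proof}
Put $\omega=m^{-1/4}$ and $t_l=w_l-1$. Let $\mathcal O$ be the open set of $(\bm w,\bm X,\bm\beta)$ defined by
\begin{gather}
|\bm\beta|<\omega,\qquad\Bigl\|\frac1m\sum w_l\bm x_l\bm x_l^\top-\bm I\Bigr\|_2<\omega,\notag\\
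\max_l w_l<\Lambda,\qquad\Bigl|\frac{|\bm t|^2}m-\frac1\phi\Bigr|<\omega,\qquad\Bigl|\sum\log\frac{q(w_l)}{f_\phi(w_l)}\Bigr|<\omega.\label{good}
\end{gather}
Let $\mathcal G=\{(\bm w,\bm X,\widehat{\bm\beta})\in\mathcal O\}$. It holds w.o.p., because $\widehat{\bm\beta}\prec\theta$ and $w_l=\epsilon_l+O_\prec(\theta)$. In particular, the last sum equals $N^{-1}\sum P_1(v_l)+O_\prec(\theta)$, which is $O_\prec(\theta)$ because $P_1$ has mean zero.

Fix $\bm w$ satisfying \eqref{good}. We first bound the density of $\sum t_l\bm x_l$ by the Fourier--H\"older argument of Ball (1986). Let $\widehat\rho$ be the characteristic function of $\rho_{\bm a}$, and put $c_l=|\bm t|^2/t_l^2$, omitting any zero $t_l$. The density is at most
\[
\frac1{(2\pi)^2}\int\prod_l|\widehat\rho(t_l\bm y)|\,\dd\bm y\le\frac1{(2\pi)^2|\bm t|^2}\prod_l\Bigl(c_l\int|\widehat\rho|^{c_l}\Bigr)^{1/c_l}.
\]
By Laplace's method, $c\int|\widehat\rho|^c\to2\pi$ as $c\to\infty$ and $\bm a\to\bm0$. Indeed the support is bounded, the covariance tends to $\bm I$, $\widehat\rho$ is bounded in $L^2$, and $|\widehat\rho|$ is uniformly below $1$ away from the origin. By \eqref{good}, $\min c_l\to\infty$. So the density is at most $\{1+o(1)\}\phi/(2\pi m)$.

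Next we use a Kac--Rice argument. For $\bm\beta\in\mathbb R^2$, put $w_l(\bm\beta)=\epsilon_l\exp(-\bm x_l^\top\bm\beta)$ and $\bm S(\bm\beta)=\sum\bm x_l\{w_l(\bm\beta)-1\}$. Then $\bm S(\widehat{\bm\beta})=\bm0$. On $\mathcal O$, the Jacobian determinant of $\bm S$ is positive and at most $(1+\omega)^2m^2$. For an open set $D$, the inverse function theorem and Fatou's lemma bound $\Pr(\mathcal G,\ \bm w\in D)$ by
\[
\liminf_{\eta\downarrow0}\frac{(1+\omega)^2m^2}{\pi\eta^2}\int\Pr\{(\bm w(\bm\beta),\bm X,\bm\beta)\in\mathcal O,\ \bm w(\bm\beta)\in D,\ |\bm S(\bm\beta)|<\eta\}\,\dd\bm\beta .
\]
Given $\bm X$, the density of $\bm w(\bm\beta)$ is $\prod f_\phi(w_l)$ times
\[
\exp\Bigl\{-\phi\bm\beta^\top\sum t_l\bm x_l-\phi\sum w_l\,r(-\bm x_l^\top\bm\beta)\Bigr\}.
\]
On the event in question, this factor is at most $\exp[\phi\omega\eta-\{1-O(\omega)\}\phi m|\bm\beta|^2/2]$. Integrate over $\bm\beta$, and then over $\bm X$ for fixed $\bm w$. We obtain
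\[
\Pr(\mathcal G,\ \bm w\in D)\le\{1+o(1)\}\,m^2\cdot\frac{2\pi}{\phi m}\cdot\frac{\phi}{2\pi m}\int_{D'}\prod_lf_\phi(w_l)\,\dd\bm w,
\]
where $D'$ is the part of $D$ satisfying \eqref{good}. On $D'$ we have $\prod f_\phi(w_l)\le\e^\omega\prod q(w_l)$. The $o(1)$ does not depend on $D$, so outer regularity completes the proof.
\end{proof}

\subsection{Shuffling the blocks}

The small dependence within blocks could accumulate over the $k$ blocks. The random permutation prevents this.

\begin{lemma}\label{l:shuffle}
Consider an exchangeable law on $\mathbb R^m$ whose density $F$ with respect to $q^{\otimes m}$ satisfies $\int F^2\dd q^{\otimes m}\le1+\eta$. Let $\lambda_1^2$ be the $\chi^2$ divergence of its one-dimensional marginal from $q$. Concatenate $k$ independent draws, and permute the $n_1=km$ coordinates uniformly at random. If $\eta\to0$, $n_1\lambda_1^2\to0$ and $k/\log n_1\to\infty$, then the resulting law is within $o(1)$ of $q^{\otimes n_1}$ in total variation.
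\end{lemma}

\begin{proof}
Let $F=\sum_DF_D$ be the orthogonal (Hoeffding) decomposition in $L^2(q^{\otimes m})$, indexed by $D\subset\{1,\ldots,m\}$. By exchangeability, $\|F_D\|=\lambda_{|D|}$, where $\lambda_0=1$ and $\sum_{j\ge1}\binom mj\lambda_j^2\le\eta$. Put
\[
G(z)=\sum_j\binom mj\lambda_jz^j,\qquad G(z)^k=\sum_jc_jz^j.
\]
The components of the concatenated density are products over blocks. So $c_j$ is the sum of the norms of its components of order $j$.

Let $\bar F$ be the density after shuffling. By the triangle inequality, each of its components of order $j$ has norm at most $c_j/\binom{n_1}j$. The beta integral and $c_j\ge0$ give
\[
\|\bar F\|^2\le\sum_j\frac{c_j^2}{\binom{n_1}j}=(n_1+1)\int_0^\infty\frac{\sum_jc_j^2y^j}{(1+y)^{n_1+2}}\,\dd y\le(n_1+1)\int_0^\infty\frac{G(\sqrt y)^{2k}}{(1+y)^{n_1+2}}\,\dd y .
\]
Substitute $(1+y)^m=\e^x$, so that $x\le my\le\e^x-1$. By the Cauchy--Schwarz inequality,
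\[
G(\sqrt y)\le1+\sqrt m\,\lambda_1(\e^x-1)^{1/2}+\sqrt\eta\,(\e^x-1-x)^{1/2}.
\]
With $\bar x=\min(x,1)$, it follows that
\[
\|\bar F\|^2\le\frac{n_1+1}m\int_0^\infty\bigl(\e^{-x/2}+\lambda_1\sqrt{m\bar x}+\sqrt\eta\,\bar x\bigr)^{2k}\e^{-x/m}\,\dd x .
\]
The range $x>1$ eventually contributes at most $(n_1+1)(0.7)^{2k}$, which tends to zero. On $x\le1$, put $x=z/k$. The prefactor becomes $1+1/n_1$. The integrand tends to $\e^{-z}$ and is eventually at most $\exp(-z/2+\sqrt z)$. Hence $\limsup\|\bar F\|^2\le1$, and so $\|\bar F-1\|\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
Take $\bm a_n$ from Lemma \ref{l:span}, and let $q_n$ be given by \eqref{q} at $(\phi_n,\bm a_n)$.

(i) W.o.p., every random block has $\sum\bm x_l\bm x_l^\top=m\{\bm I+o(1)\}$. Since $|\bm x_l|^2\le6$, we get $h_{ll}\le\{3+o(1)\}p/n$ and $\sum_j|h_{lj}|\le(mh_{ll})^{1/2}\le\sqrt6+o(1)$. In the one-way layout, $h_{ll}\sim p/n$ and the row sums equal $1$.

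(ii) Conditioning every random block on its event $\mathcal G$ changes the law negligibly. By Lemma \ref{l:block}, the conditioned block density satisfies $F\le1+o(1)$, so $\int F^2\dd q_n^{\otimes m}\le1+o(1)$. Its marginal density is at most $2q_n$, and by Lemma \ref{l:exp} it is within $O(n^{-3})$ of $q_n$ in $L^1$. Thus $\lambda_1^2=O(n^{-3})$, and Lemma \ref{l:shuffle} applies.

(iii) We have $f_{\phi_n}/f=\exp\{ds/\sqrt n+O(1/n)\}$, and $s$ has exponential moments near zero. The claim follows from \eqref{q}, Lemma \ref{l:span} and dominated convergence.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}

Let $\bm X\in\XX_n$, $\phi=\phi_0$ and $h=Mp/n=n^{\gamma-1+o(1)}$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. We use two standard inequalities.
\begin{itemize}
\item For independent centred variables with bounded moments of all orders, the $L^c$ norm of a linear form, or of a centred quadratic form, is at most a constant times the Euclidean norm of its coefficients, for each $c\ge2$ (Whittle, 1960).
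\item If $\bm B_j$ are independent centred symmetric $n\times n$ matrices with $\|\bm B_j\|_2\le b$ and $\|\sum\Es\bm B_j^2\|_2\le\sigma^2$, then $\Pr(\|\sum\bm B_j\|_2\ge y)\le2n\exp\{-y^2/(2\sigma^2+2by/3)\}$ (Tropp, 2012).
\end{itemize}

\begin{lemma}\label{l:fit}
\begin{enumerate}
\item[(a)] $\|\bm H\bm v\|_\infty\prec h^{1/2}$ and $\|\bm u-\bm H\bm v\|_\infty\prec h$.
\item[(b)] For each $l$ and each small $\eta>0$, w.o.p.\ $U$ is analytic and bounded by $1$ on $|t|\le n^{-\eta}/h$. In particular $U_j\prec h^j$. Also $U_1=h_{ll}+O_\prec(h^{3/2})$ and $U_0=\zeta+O_\prec(h)$, where $\zeta=\sum_{j\ne l}h_{lj}v_j$.
\item[(c)] If one error is replaced by an independent copy, the change $\bm\Delta$ in $\bm u$ satisfies $\|\bm\Delta\|_1\prec1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\bm E={\rm diag}(\epsilon_j)$. For (b) and (c), set the $l$th entries of $\bm E$ and $\bm v$ to zero. Put $\bm V=\bm E-\bm I$ and $\bm G_{\bm W}=\bm X(\bm X^\top\bm W\bm X)^{-1}\bm X^\top$.

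Apply the matrix inequality after truncating the errors at $\Lambda$ and recentring, with $b=O(h\Lambda)$ and $\sigma^2=O(h)$. It gives $\|\bm H\bm V\bm H\|_2\prec h^{1/2}$. So w.o.p.\ $\bm G_{\bm E}=\sum_{i\ge0}(-\bm H\bm V\bm H)^i\bm H$. By \eqref{class}, each fixed term has $\|\cdot\|_\infty\prec1$. Beyond a large fixed index, the tail has $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_2\le1$. Thus $\|\bm G_{\bm E}\|_\infty\prec1$.

A second Neumann series shows that every diagonal $\bm W$ with $\|\bm W-\bm E\|_\infty\prec h^{1/2}$ satisfies
\begin{equation}\label{GW}
\|\bm G_{\bm W}\|_\infty\prec1,\qquad|(\bm G_{\bm W})_{ij}-h_{ij}|\le(h_{ii}h_{jj})^{1/2}\|\bm G_{\bm W}-\bm H\|_2\prec h^{3/2}.
\end{equation}

The bound for linear forms gives $\|\bm H\bm v\|_\infty\prec h^{1/2}$. The $i$th entry of $\bm H\bm V\bm H\bm v$ is $\sum_{j,j'}h_{ij}h_{jj'}v_jv_{j'}$, plus $O_\prec(h^{3/2})$ if an entry was set to zero. This quadratic form has mean $O(h)$ by \eqref{class}, and its coefficients have Euclidean norm at most $h$. Since $\bm G_{\bm E}\bm v-\bm H\bm v=-\bm G_{\bm E}\bm H\bm V\bm H\bm v$, we get $\|\bm G_{\bm E}\bm v-\bm H\bm v\|_\infty\prec h$.

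The likelihood equation and \eqref{loo} both take the form
\[
\bm u=\bm y+\bm G_{\bm E}\bm E\,r(\bm u),
\]
with $\bm y=\bm G_{\bm E}\bm v$ and $\bm y=\bm G_{\bm E}(\bm v+t\bm e_l)$, respectively. Here $r$ acts entrywise and $\bm e_l$ is a coordinate vector. W.o.p.\ $\|\bm y\|_\infty\le3n^{-\eta}$ for all $|t|\le n^{-\eta}/h$, and the right side is a contraction of the complex ball $\|\bm u\|_\infty\le2\|\bm y\|_\infty$. The fixed point is analytic in $t$, being a uniform limit of iterates, and $\|\bm u-\bm y\|_\infty\prec\|\bm y\|_\infty^2$. This proves (a). Together with Cauchy's estimates, \eqref{Uprime} and \eqref{GW}, it proves (b).

For (c), subtract the two likelihood equations and apply the mean value theorem to the terms with $j\ne l$. If $w_l'$ is the new residual, this gives $\bm\Delta=(w_l'-w_l)\bm G_{\bm W}\bm e_l$, where $\|\bm W-\bm E\|_\infty\prec h^{1/2}$ by (a). Now use \eqref{GW} and the symmetry of $\bm G_{\bm W}$.
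\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $g$ be $s$ or $g_K$. Let $\bar g$ equal $g$ on $[\e^{-\Lambda},\Lambda]$ and zero elsewhere. W.o.p.\ all errors and residuals lie in this interval. Put $Z_g=\sum_l\{\bar g(w_l)-\bar g(\epsilon_l)\}$, which is bounded by $n^{1+o(1)}$.

\emph{Variance.}
The function $\dot g(w)=wg'(w)$ is a polynomial, and integration by parts gives $\int\dot gf=\phi\int tgf=0$. Replace $\epsilon_l$ by an independent copy. The $l$th term of $Z_g$ is $O_\prec(h^{1/2})$ both before and after. By Lemma \ref{l:fit}, the other terms change in total by
\[
-\sum_{j\ne l}\{\dot g(\epsilon_j)+O_\prec(h^{1/2})\}\Delta_j=-(\bm H\bm c)^\top\bm\Delta+O_\prec(h^{1/2}).
\]
Here $c_j=\dot g(\epsilon_j)1_{\{j\ne l\}}$, and we used $\bm H\bm\Delta=\bm\Delta$. Since $\|\bm H\bm c\|_\infty\prec h^{1/2}$, the whole change is $O_\prec(h^{1/2})$. The Efron--Stein inequality bounds a variance by half the sum of the mean squares of these changes. Hence ${\rm var}(Z_g)\le n^{1+o(1)}h=o(n)$.

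\emph{Mean for $g=s$.}
W.o.p.\ $Z_s=\ell(\bm u)$. Put $\bm y=\bm H\bm v$. Since $\bm u$ maximizes $\ell$ and $\|\bm u-\bm y\|_\infty\prec h$,
\[
\ell(\bm u)=\ell(\bm y)+O_\prec(nh^2)=\bm v^\top\bm y-\frac12\sum\epsilon_ly_l^2+\frac16\sum\epsilon_ly_l^3+O_\prec(nh^2).
\]
We have $\Es\bm v^\top\bm y=p/\phi$, $\Es\epsilon_ly_l^2=h_{ll}/\phi+O(h^2)$ and $\Es\epsilon_ly_l^3=O(h^2)$. So $\Es Z_s=p/(2\phi)+O(n^{1+o(1)}h^2)$. The error is $o(\sqrt n)$ when $\gamma<3/4$.

\emph{Mean for $g=g_K$.}
We compute $\Es\bar g(w_l)$ from Lemma \ref{l:loo}. By Lemma \ref{l:fit}(b), a monomial of weight $d$ is $O_\prec(h^{d/2})$. Truncating $R$ after weight $2K+1$ leaves an error $O_\prec(h^{K+1})$, uniformly on $(0,\Lambda]$. The terms of weight at most $2K$ contribute negligibly, since $g_K$ is orthogonal to their coefficients.

Consider a monomial of weight $2K+1$. If it contains some $U_j$ with $j\ge2$, it is $O_\prec(h^{K+1})$. Otherwise it is
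\[
U_0^iU_1^j=\zeta^ih_{ll}^j+O_\prec(h^{K+1}),\qquad i+2j=2K+1,
\]
so $i$ is odd. The variable $\zeta$ is centred, and its cumulant of order $d\ge2$ is $O(h^{d-1})$. Hence $\Es\zeta^i=O(h^{(i+1)/2})$, and $h_{ll}^j\Es\zeta^i=O(h^{K+1})$. As $\Es\bar g(\epsilon_l)$ is negligible, we obtain $|\Es Z_g|\le n^{1+o(1)}h^{K+1}$. This is $o(\sqrt n)$ when $\gamma<1-1/(2K+2)$.

\emph{Conclusion.}
Under $\phi_0$, and for every $\gamma<1$,
\[
\sum_lg(w_l)=\sum_lg(\epsilon_l)+\Es Z_g+o_P(\sqrt n).
\]
In particular, any null median of $\sum s(w_l)$ equals $\Es Z_s+o(\sqrt n)$. The laws of the errors under $\phi_0+\delta/\sqrt n$ are contiguous to the null laws, so the expansion persists with the same constant $\Es Z_g$. By Le Cam's third lemma, $n^{-1/2}\sum g(\epsilon_l)$ is then asymptotically normal with variance $\int g^2f$ and mean $\delta\int gsf=\delta\int g^2f$. This proves (a), (b) and (c).
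\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ball, K. (1986). Cube slicing in $\mathbb R^n$. \emph{Proc. Amer. Math. Soc.} 97, 465--473.
\item Bartlett, M.S. (1937). Properties of sufficiency and statistical tests. \emph{Proc. R. Soc. A} 160, 268--282.
\item Bonhomme, S., Jochmans, K., Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Cordeiro, G.M. (1987). On the corrections to the likelihood ratio statistics. \emph{Biometrika} 74, 265--274.
\item Cordeiro, G.M., Ferrari, S.L.P. (1991). A modified score test statistic having chi-squared distribution to order $n^{-1}$. \emph{Biometrika} 78, 573--582.
\item Cordeiro, G.M., Ferrari, S.L.P., Paula, G.A. (1993). Improved score tests for generalized linear models. \emph{J. R. Stat. Soc. B} 55, 661--674.
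\item Dhaene, G., Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82, 991--1030.
\item El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110, 14557--14562.
\item Han, Y., Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Lawley, D.N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} 43, 295--303.
\item Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24, 307--335.
\item Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. \emph{Biometrika} 90, 533--549.
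\item Small, C.G., McLeish, D.L. (1989). Projection as a method for increasing sensitivity and eliminating nuisance parameters. \emph{Biometrika} 76, 693--703.
\item Terrell, G.R. (2002). The gradient statistic. \emph{Comput. Sci. Stat.} 34, 206--215.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2013). Gradient statistic: higher-order asymptotics and Bartlett-type correction. \emph{Electron. J. Stat.} 7, 43--61.
\item Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2014). Improved likelihood inference in generalized linear models. \emph{Comput. Statist. Data Anal.} 74, 110--124. arXiv:1308.3467.
\item Waterman, R.P., Lindsay, B.G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.
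\end{list}}

\end{document}
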